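\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}

\title{Safe Screening for $\ell_0$--$\ell_2$ Logistic Regression\\ Beyond the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safe screening rules of Deza and Atamt\"urk for $\ell_0$--$\ell_2$ logistic regression compare a reduced cost with the gap of the perspective relaxation. No test of this kind can remove a feature once the gap exceeds the price of a single feature. We give closed-form rules, for both the regularized and the cardinality-constrained problem, that dominate theirs at the same cost and are not subject to this limit. We prove that our threshold for the regularized problem is exact: screening beyond it is NP-hard. We also give a second-order rule that uses the correlations between features. On a range of Gaussian designs it decides every uninformative feature, whereas exact probing of the perspective relaxation decides none.
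\end{abstract}

\section{Introduction}

Sparse logistic regression builds a binary classifier from a few of many candidate features. Let $A\in\R^{m\times n}$ have rows $A_i$ and nonzero columns $A^j$, let $y\in\{-1,1\}^m$ hold the labels, and write
\[
\mathcal L(x)=\frac1m\sum_{i=1}^m f(y_iA_ix),\qquad f(u)=\log(1+e^{-u}).
\]
For $\gamma,\mu>0$ and $1\le k<n$, we study the problems
\begin{align}
&\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|^2+\mu\|x\|_0, \tag{REG}\\
&\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|^2\quad\text{s.t.}\quad\|x\|_0\le k. \tag{CARD}
\end{align}

A screening rule declares some features selected or unselected before the problem is solved. It is safe if every optimal solution agrees with it. Such rules began with the lasso \citep{ghaoui}, for which a duality gap confines the dual optimum to a ball \citep{fercoq}. For $\ell_0$ problems, \citet{ag} derived safe rules for least squares from the perspective relaxation, and \citet{da} did so for (REG) and (CARD). Later work applies dual-bound tests at branch-and-bound nodes \citep{guyard}, to several indicators jointly \citep{tw}, and under linear constraints \citep{wada}. For quadratic objectives, \citet{hou} obtain the bounds from a semidefinite relaxation.

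These methods exclude an assignment by showing that it lifts a lower bound above an upper bound. In the perspective relaxation of (REG), however, forcing a feature into the model costs at most $\mu$. Once the integrality gap reaches $\mu$, this relaxation therefore cannot remove any feature. This remains true if the upper bound is exact and the relaxation is re-solved for every feature, a procedure known as probing.

We pass this limit by using a second property of an optimal solution: no addition, deletion or swap of a feature improves it. Such conditions are familiar from local search \citep{be,hm,dhm}, and \citet{xu} recently added coordinate optimality conditions to mixed-integer formulations as disjunctions. We combine them with a ball in the spirit of \citet{fercoq}. A gap ball for $\ell_0$ problems appears in \citet{ren}. It encloses the maximizer of the dual, which is tied to the optimal support through a saddle point and hence through a zero duality gap. Ours encloses the residual of the integer optimum, whatever the gap.

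Our results are the following.
\begin{itemize}
\item Propositions \ref{p:reg} and \ref{p:card} add an explicit nonnegative term to each test of \citet{da}, without further assumptions. For (REG) with $r$ fractional indicators in the relaxation, the margin that guarantees screening drops from order $r$ to order $\sqrt r$.
\item Theorem \ref{t:hard} shows that the threshold of Proposition \ref{p:reg} cannot be improved at any parameter value by a polynomial-time rule, unless $\mathrm P=\mathrm{NP}$.
\item Proposition \ref{p:second} uses the Hessian to go further on weakly correlated data. Theorem \ref{t:gauss} shows that it works on Gaussian designs whose gap is as large as $\mu m^{1/2-\epsilon}$.
\end{itemize}

\textbf{Outline} Section \ref{s:conic} recalls the relaxations and decomposes their gap. Section \ref{s:rules} states and derives the rules. Section \ref{s:eff} analyzes them on worst-case and on Gaussian data, and Section \ref{s:conc} concludes.

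\section{Conic Reformulations}\label{s:conic}

Put $w=x/\sqrt\gamma$ and $F(w)=\mathcal L(\sqrt\gamma w)$. With indicators $z\in\{0,1\}^n$, the two problems become
\begin{align}
\eta_R&=\min\ F(w)+\sum_j w_j^2/z_j+\mu\sum_jz_j, \label{e:reg}\\
\eta_C&=\min\ F(w)+\sum_j w_j^2/z_j\quad\text{s.t.}\quad\sum_jz_j\le k, \label{e:card}
\end{align}
where $0/0=0$ and $w_j^2/0=\infty$ for $w_j\ne0$. Allowing $z\in[0,1]^n$ gives the perspective relaxations, with values $\eta_{CR}$ and $\eta_{CC}$.

Define the scaled columns, their squared norms, the residual and the scores by
\[
a_j=\sqrt{\frac{\gamma}{8m}}\,A^j,\quad \lambda_j=\|a_j\|^2,\quad
\rho_i(w)=\frac{\sqrt{2/m}\;y_i}{1+\exp(\sqrt\gamma\,y_iA_iw)},\quad s_j(w)=a_j'\rho(w).
\]
Then $\nabla F=-2s$. Let $D(w,v)=F(w)-F(v)+2s(v)'(w-v)$. Since $0<f''\le1/4$, the quantity $f(u)-f(\hat u)-f'(\hat u)(u-\hat u)$ lies between $2(f'(u)-f'(\hat u))^2$ and $(u-\hat u)^2/8$. Averaging over the observations gives
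\begin{equation}\label{e:smooth}
\|\rho(w)-\rho(v)\|^2\le D(w,v)\le\Big\|\sum_j(w_j-v_j)a_j\Big\|^2 .
\end{equation}

Fix a reference point $v\in\R^n$ and abbreviate $s_j=s_j(v)$. Let $s_{[i]}$ be the $i$-th largest of the numbers $|s_j|$. The Fenchel dual bounds at $v$ are
\[
\eta_{FR}(v)=F(v)+2s'v-\sum_j(s_j^2-\mu)_+,\qquad
\eta_{FC}(v)=F(v)+2s'v-\sum_{i\le k}s_{[i]}^2 .
\]
Let $(w,z)$ be an integer solution of finite value, and $S=\{j:z_j=1\}$. Completing squares gives
\begin{align}
F(w)+\|w\|^2+\mu|S|&=\eta_{FR}(v)+D(w,v)+\sum_jb_j, \label{e:idreg}\\
F(w)+\|w\|^2&=\eta_{FC}(v)+D(w,v)+\sum_{j\in S}(w_j-s_j)^2+\sum_{i\le k}s_{[i]}^2-\sum_{j\in S}s_j^2, \label{e:idcard}
\end{align}
where
\begin{equation}\label{e:b}
b_j=\begin{cases}(w_j-s_j)^2+(\mu-s_j^2)_+,&z_j=1,\\ (s_j^2-\mu)_+,&z_j=0.\end{cases}
\end{equation}

The relaxation of \eqref{e:reg} minimizes $F(w)+\sum_j\psi(w_j)$, where
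\[
\psi(t)=\min_{0\le z\le1}\,(t^2/z+\mu z)\ \ge\ \max\{t^2,\,2\sqrt\mu\,|t|\}.
\]
With $\chi(t;s)=\psi(t)-2st+(s^2-\mu)_+$, its objective is
\begin{equation}\label{e:idrel}
F(w)+\sum_j\psi(w_j)=\eta_{FR}(v)+D(w,v)+\sum_j\chi(w_j;s_j).
\end{equation}
Because $t^2/z+\mu z-2st=(t-zs)^2/z+z(\mu-s^2)$, the function $\chi(\cdot\,;s)$ has minimum zero. By first-order optimality, $v$ solves the relaxation exactly when $\chi(v_j;s_j)=0$ for all $j$. This means that, for some $z^*\in[0,1]^n$,
\begin{equation}\label{e:kkt}
v_j=z_j^*s_j,\qquad z^*_j=0\ \text{ if } s_j^2<\mu,\qquad z_j^*=1\ \text{ if } s_j^2>\mu .
\end{equation}
In that case $\eta_{FR}(v)=\eta_{CR}$. Likewise, Fenchel duality gives $\eta_{FC}(v)=\eta_{CC}$ when $v$ solves the relaxation of \eqref{e:card} \citep{da}.

\section{Safe Screening Rules}\label{s:rules}

We state the rules first and derive them afterwards. They hold for every reference point $v$, so the relaxation need not be solved exactly. Given an upper bound $\bar\eta$ on the optimal value, set $G=\bar\eta-\eta_{FR}(v)$ for (REG) and $G=\bar\eta-\eta_{FC}(v)$ for (CARD). For $a,b\ge0$ and $h>1$, define
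\begin{equation}\label{e:phi}
\Phi_h(a,b)=a^2-b^2+\frac{(a-hb)_+^2}{h^2-1}.
\end{equation}
This function is nondecreasing in $a$ and nonincreasing in $b$ and $h$.

\begin{prop}[Safe Screening Rule for (REG)]\label{p:reg}
Let $h_j=\sqrt{1+\lambda_j}$. In every optimal solution of \eqref{e:reg},
\[
z_j=\begin{cases}0,&\text{if }\ \Phi_{h_j}(\sqrt\mu,|s_j|)>G,\\
1,&\text{if }\ \Phi_{h_j}(|s_j|,\sqrt\mu)>G.\end{cases}
\]
\end{prop}

\begin{prop}[Safe Screening Rule for (CARD)]\label{p:card}
Let $h_{jl}=\sqrt{(1+\lambda_j)(1+\lambda_l)}+|a_j'a_l|$. If $\Phi_{h_{jl}}(|s_l|,|s_j|)>G$, then $z_j\le z_l$ in every optimal solution of \eqref{e:card}. Consequently, with $h=1+2\max_l\lambda_l$, every optimal solution has
\[
z_j=\begin{cases}0,&\text{if }\ \Phi_{h}(s_{[k]},|s_j|)>G,\\
1,&\text{if }\ \Phi_{h}(|s_j|,s_{[k+1]})>G.\end{cases}
\]
\end{prop}

When $v$ solves the relaxation, $s_j^2$ is the quantity $\gamma\delta_j$ of \citet{da}, once their $\alpha$ is divided by $m$ as the averaged loss requires. Their two rules are the displayed tests with the last term of \eqref{e:phi} deleted. Thus we fix every variable that they fix, also in $O(mn)$ operations.

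Their rule for (REG) removes nothing when $G\ge\mu$. Proposition \ref{p:reg} removes features of small score as long as $G<\mu(1+1/\lambda_j)$, which is $\mu(1+8m/\gamma)$ for columns of unit norm. The gain also shows in the margin that guarantees a decision.

\begin{cor}\label{c:round}
Let $(v,z^*)$ solve the relaxation of \eqref{e:reg} with $r$ fractional indicators, and let $\lambda=\max_j\lambda_j$. Deterministic rounding gives an upper bound with $G\le\mu\lambda r/4$. With this bound, Proposition \ref{p:reg} fixes every $z_j$ for which
\[
\big|\,|s_j|/\sqrt\mu-1\,\big|>\lambda(1+\sqrt r)/2 .
\]
\end{cor}

From the same bound on $G$, the earlier rule needs $|s_j^2/\mu-1|>\lambda r/4$.

The third rule uses $C(w)=\frac12\nabla^2F(w)$. Write $C=C(v)$ and $\kappa_j=\frac12\sqrt\gamma\,\|A^j\|_\infty$.

\begin{prop}[Second-Order Rule for (REG)]\label{p:second}
Choose $t\ge\kappa_j$ and put
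\begin{align*}
p_j&=s_j+C_{jj}v_j,\qquad c_j=C_{jj}+2\kappa_j\sqrt{\lambda_j}\,\big(\sqrt G+\sqrt{\lambda_j\mu}\big),\\
R_j&=tG+\sum_{l\ne j}\max\Big\{|C_{jl}v_l|-t(s_l^2-\mu)_+,\ \ |C_{jl}(s_l-v_l)|+\frac{C_{jl}^2}{4t}-t(\mu-s_l^2)_+\Big\}.
\end{align*}
In every optimal solution of \eqref{e:reg},
\[
z_j=\begin{cases}0,&\text{if }\ |p_j|+R_j<(1+C_{jj})\sqrt{\mu/(1+c_j)},\\
1,&\text{if }\ |p_j|-R_j>\sqrt{\mu(1+c_j)}.\end{cases}
\]
\end{prop}

This test costs $O(mn)$ per feature. Unlike a reduced-cost test, it can also fix indicators that are fractional in the relaxation.

In the derivations, $(w,z)$ is an optimal solution and $\Delta=\rho(w)-\rho(v)$, so that $s_j(w)=s_j+a_j'\Delta$. Stationarity in the selected coordinates gives
\begin{equation}\label{e:stat}
w_j=s_j(w)\quad\text{whenever } z_j=1 .
\end{equation}

\subsection{Derivation of Proposition \ref{p:reg}}

A feature whose status disagrees with its score can be locally optimal only if the residual has moved far enough. By \eqref{e:smooth}, that movement uses up part of the gap.

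\begin{proof}[Proof of Proposition \ref{p:reg}]
By \eqref{e:idreg}, \eqref{e:smooth} and Cauchy--Schwarz,
\begin{equation}\label{e:budget}
G\ge\|\Delta\|^2+b_j\ge(s_j(w)-s_j)^2/\lambda_j+b_j .
\end{equation}
Suppose $z_j=1$. By \eqref{e:smooth} and \eqref{e:stat}, deleting feature $j$ changes the objective by at most $(2+\lambda_j)w_j^2-w_j^2-\mu$. This must be nonnegative, so $|w_j|\ge\sqrt\mu/h_j$. Then \eqref{e:budget} gives
\[
G\ge\mu-s_j^2+\frac{h_j^2}{\lambda_j}(w_j-s_j)^2\ge\mu-s_j^2+\frac{(\sqrt\mu-h_j|s_j|)_+^2}{\lambda_j}=\Phi_{h_j}(\sqrt\mu,|s_j|).
\]
Suppose $z_j=0$. Adding feature $j$ with coefficient $\tau$ changes the objective by at most $h_j^2\tau^2-2\tau s_j(w)+\mu$. This is nonnegative for all $\tau$, so $|s_j(w)|\le h_j\sqrt\mu$. Then \eqref{e:budget} gives
\[
G\ge s_j^2-\mu+\frac{(|s_j|-h_j\sqrt\mu)_+^2}{\lambda_j}=\Phi_{h_j}(|s_j|,\sqrt\mu).\qedhere
\]
\end{proof}

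\begin{proof}[Proof of Corollary \ref{c:round}]
We use randomized rounding, as in \citet{pwe}. Draw independent $\hat z_j\in\{0,1\}$ with means $z_j^*$, and set $\hat w_j=\hat z_js_j$. By \eqref{e:kkt}, every $b_j$ vanishes at $(\hat w,\hat z)$. The upper bound on $D(\hat w,v)$ in \eqref{e:smooth} has mean $\mu\sum_j\lambda_jz_j^*(1-z_j^*)\le\mu\lambda r/4$. The method of conditional expectations finds an outcome that is no worse.

If $z_j$ is not fixed, then $\sqrt\mu-h_j|s_j|$ and $|s_j|-h_j\sqrt\mu$ are both at most $\sqrt{\lambda_jG}\le\lambda\sqrt{\mu r}/2$. The claim follows from $h_j-1\le\lambda/2$.
\end{proof}

\subsection{Derivation of Proposition \ref{p:card}}

Under the cardinality constraint, the local move is a swap.

\begin{proof}[Proof of Proposition \ref{p:card}]
Suppose $z_j=1$ and $z_l=0$. The set $S\cup\{l\}\setminus\{j\}$ has at most $k$ elements, so $\sum_{i\le k}s_{[i]}^2-\sum_{i\in S}s_i^2\ge s_l^2-s_j^2$. With $M=I+a_ja_j'$, relations \eqref{e:idcard}, \eqref{e:smooth} and \eqref{e:stat} give
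\begin{equation}\label{e:budgetc}
G\ge s_l^2-s_j^2+\Delta'M\Delta .
\end{equation}
Put $c=a_j'a_l$ and $\beta=\sqrt{(1+\lambda_j)(1+\lambda_l)}$. Replacing feature $j$ by feature $l$ with coefficient $\tau$ changes the objective by at most
\[
(1+\lambda_j)w_j^2+(1+\lambda_l)\tau^2-2\tau\big(s_l(w)+cw_j\big).
\]
This is nonnegative for all $\tau$, so
\begin{equation}\label{e:swap}
|s_l(w)+c\,s_j(w)|\le\beta\,|s_j(w)| .
\end{equation}

Assume that $|s_l|>h_{jl}|s_j|$. Then $|s_l+cs_j|>\beta|s_j|$, so \eqref{e:swap} fails at the residual $\rho(v)$ and holds at $\rho(v)+\Delta$. It is therefore an equality at $\rho(v)+\theta\Delta$ for some $\theta\in(0,1]$. Hence, for one of the values $g=c\pm\beta$ and for $q=a_l+ga_j$,
\[
s_l+gs_j=-\theta\,q'\Delta .
\]
Moreover,
\[
q'M^{-1}q=\|q\|^2-\frac{(a_j'q)^2}{1+\lambda_j}=\lambda_l+g^2-\frac{(g-c)^2}{1+\lambda_j}=g^2-1 .
\]
Since $|g|\le h_{jl}$, Cauchy--Schwarz yields
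\[
(|s_l|-h_{jl}|s_j|)_+^2\le(h_{jl}^2-1)\,\Delta'M\Delta .
\]
This inequality is trivial when $|s_l|\le h_{jl}|s_j|$. Combined with \eqref{e:budgetc}, it gives $G\ge\Phi_{h_{jl}}(|s_l|,|s_j|)$, which proves the first claim.

For the displayed tests, note that $h_{jl}\le h$, and that $\Phi_h(a,b)>G\ge0$ forces $a>b$. If the first test holds, then $z_j\le z_l$ for $k$ indices $l\ne j$, so $z_j=0$. If the second holds, then $z_l\le z_j$ for $n-k$ indices $l\ne j$. Were $z_j=0$, fewer than $k$ features would be selected. Setting one such $z_l$ to one, with $w_l=0$, would then give an optimal solution that violates $z_l\le z_j$.
\end{proof}

These two derivations use the loss only through \eqref{e:smooth}. After rescaling $a_j$ and $\rho$, they apply to any convex loss with a Lipschitz derivative, including least squares.

\subsection{Derivation of Proposition \ref{p:second}}

The logistic loss satisfies $|f'''|\le f''$, the property exploited by \citet{bach}. Integrating it gives $|f''(u)-f''(\hat u)|\le|f'(u)-f'(\hat u)|$. Comparing integral remainders gives
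\[
|f'(u)-f'(\hat u)-f''(\hat u)(u-\hat u)|\le f(u)-f(\hat u)-f'(\hat u)(u-\hat u).
\]
Now sum over the observations, using $C_{jl}(w)=\frac{\gamma}{2m}\sum_iA_{ij}A_{il}f''(\sqrt\gamma y_iA_iw)$ and, for \eqref{e:hess}, Cauchy--Schwarz. For all $w,v\in\R^n$ we obtain
\begin{align}
\Big|s_j(w)-s_j(v)+\sum_lC_{jl}(v)(w_l-v_l)\Big|&\le\kappa_jD(w,v),\label{e:lin}\\
|C_{jl}(w)-C_{jl}(v)|&\le2\kappa_j\sqrt{\lambda_l}\,\|\rho(w)-\rho(v)\|.\label{e:hess}
\end{align}

\begin{proof}[Proof of Proposition \ref{p:second}]
By \eqref{e:idreg}, $\kappa_jD(w,v)\le t(G-\sum_{l\ne j}b_l)$. Hence \eqref{e:lin} gives
\begin{equation}\label{e:interval}
|s_j(w)+C_{jj}w_j-p_j|\le tG+\sum_{l\ne j}\big(|C_{jl}|\,|w_l-v_l|-tb_l\big)\le R_j .
\end{equation}
The two entries of the maximum in $R_j$ correspond to $z_l=0$ and $z_l=1$. The second uses $|C_{jl}|\,|w_l-s_l|-t(w_l-s_l)^2\le C_{jl}^2/(4t)$.

Let $e_j$ be the $j$-th unit vector and $|\tau|\le\sqrt\mu$. By \eqref{e:smooth}, $\|\rho(w+\tau e_j)-\rho(v)\|\le\sqrt G+\sqrt{\lambda_j\mu}$. So $C_{jj}(w+\tau e_j)\le c_j$ by \eqref{e:hess}, and
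\[
F(w+\tau e_j)\le F(w)-2\tau s_j(w)+c_j\tau^2\qquad(|\tau|\le\sqrt\mu).
\]
Suppose $z_j=1$. Either $|w_j|>\sqrt\mu$, or deleting feature $j$ shows that $(1+c_j)w_j^2\ge\mu$. In both cases \eqref{e:stat} and \eqref{e:interval} give
\[
|p_j|+R_j\ge(1+C_{jj})|w_j|\ge(1+C_{jj})\sqrt{\mu/(1+c_j)}.
\]
Suppose $z_j=0$. Adding feature $j$ with $\tau=\pm\sqrt{\mu/(1+c_j)}$ shows that $|s_j(w)|\le\sqrt{\mu(1+c_j)}$. By \eqref{e:interval}, $|p_j|-R_j$ obeys the same bound.
\end{proof}

\section{Effectiveness of the Rules}\label{s:eff}

\subsection{Results on Worst-Case Data}

Let $\sigma=|s_j|/\sqrt\mu$. Proposition \ref{p:reg} decides feature $j$ exactly when $G/\mu<\varphi(\lambda_j,\sigma)$, where
\[
\varphi(\lambda,\sigma)=\Phi_{\sqrt{1+\lambda}}\big(\max\{1,\sigma\},\min\{1,\sigma\}\big).
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time safe rule can guarantee a decision past this threshold, even if it reads all of the data and solves stronger relaxations.

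\begin{thm}\label{t:hard}
Fix $\lambda>0$, $\sigma\ge0$ and $\epsilon>0$. Consider rational instances of (REG), each given with a feasible solution whose value is $\bar\eta$, such that at an optimum $v$ of the relaxation
\[
|\lambda_1-\lambda|\le\epsilon,\qquad\big|\,|s_1|/\sqrt\mu-\sigma\,\big|\le\epsilon,\qquad G/\mu\le\varphi(\lambda,\sigma)+\epsilon .
\]
It is NP-hard to distinguish those in which all optimal solutions have $z_1=1$ from those in which all have $z_1=0$.
\end{thm}

\begin{proof}
Write $h=\sqrt{1+\lambda}$ and $\varphi=\varphi(\lambda,\sigma)$. We first build a quadratic instance. For a matrix $B$ and vectors $u,s$, let
\[
E(w,z)=\|Bw-u\|^2+\sum_jb_j,
\]
where $b_j$ is given by \eqref{e:b} with $\mu=1$, and $w_j=0$ if $z_j=0$. We call $s_j$ the score of feature $j$ and the entries of $Bw-u$ the rows. With $p=s+B'u$,
\begin{equation}\label{e:quad}
E=\|Bw\|^2-2p'w+\|w\|^2+\sum_jz_j+\text{constant}.
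\end{equation}
The perspective relaxation of $E$ is $\|Bw-u\|^2+\sum_j\chi(w_j;s_j)$.

\emph{Step 1: a tie at value $\varphi$.} We choose an instance $E^0$ whose minimum is $\varphi$ both under $z_1=0$ and under $z_1=1$.

If $\sigma\le1/h$ or $\sigma\ge h$, take one feature with $B=\sqrt\lambda$, $s=\sigma$ and $u=(h-\sigma)/\sqrt\lambda$. The empty support has value $(h-\sigma)^2/\lambda+(\sigma^2-1)_+=\varphi$. Since $p=h$, selecting the feature changes the minimum by $1-p^2/(1+\lambda)=0$.

If $1/h<\sigma\le1$, take $B=(\sqrt\lambda,\sqrt\lambda)$, $s=(\sigma,\sigma)$ and $u=\sqrt\lambda\sigma$. Every nonempty support has value at least $1-\sigma^2=\varphi$, and both singletons attain it. The empty support has value $\lambda\sigma^2>\varphi$.

If $1<\sigma<h$, take $s=(\sigma,1)$ and the two rows $\sqrt\lambda(w_1-\sigma w_2)$ and $\theta w_2$. The minimum under $z_1=0$ is $\sigma^2-1=\varphi$. The support $\{1\}$ has value $\lambda\sigma^2/h^2>\varphi$. The value of $\{1,2\}$ is continuous in $\theta$, vanishes at $\theta=0$, and tends to $1+\lambda\sigma^2/h^2$ as $\theta\to\infty$. Choose $\theta$ to make it $\varphi$.

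In each case the first column has squared norm $\lambda$, and $s_1=\sigma$. Every minimizer under $z_1=1$ has $w_1\neq0$, since otherwise switching $z_1$ off would give the value $\varphi-1$. Let $t$ be the value of $w_1$ at one such minimizer.

\emph{Step 2: breaking the tie.} As in \citet{nat}, we reduce from Exact Cover, which is NP-complete \citep{karp}. It asks whether some of the given sets $U_1,U_2,\dots$ partition a nonempty ground set. Fix a small rational $\delta\in(0,1/2)$. Add features $\xi_0,\xi_1,\xi_2,\dots$ of score one, and the rows
\[
\delta(w_1-t\xi_0),\qquad\delta(\xi_0-1),\qquad\sum_{i:\,e\in U_i}\xi_i-\xi_0\quad\text{for each element }e .
\]
Taking $z_1=0$ and selecting no $\xi_i$ achieves the value $\varphi+\delta^2$.

If an exact cover exists, then the value $\varphi$ is achieved with $w_1=t$, $\xi_0=1$ and the incidence vector of the cover. Every solution with $z_1=0$ has value at least
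\[
\varphi+\delta^2\min_{\xi_0}\big(t^2\xi_0^2+(\xi_0-1)^2\big)=\varphi+\delta^2t^2/(1+t^2).
\]

Suppose no exact cover exists. Then some element lies in $d\ne1$ selected sets. If $\xi_0$ is selected, the row of this element equals $d-1$ plus $d+1$ terms of the form $\pm(\xi_i-1)$, whose squares also occur in $E$. By Cauchy--Schwarz,
\[
E\ge\varphi+(d-1)^2/(d+2)\ge\varphi+1/4.
\]
If $\xi_0$ is not selected and $z_1=1$, then $E\ge\delta^2+\min_{z_1=1}(E^0+\delta^2w_1^2)>\varphi+\delta^2$.

Call $z_1=1$ correct if a cover exists, and $z_1=0$ correct otherwise. We have shown that an incorrect $z_1$ costs at least some $\nu\in(0,1]$ above the optimum, where $\nu$ does not depend on the cover instance.

The finitely many real constants used so far affect only terms in $w_1,w_2,\xi_0$, and these variables are uniformly bounded on sublevel sets of $E$. We may therefore replace the constants by nearby rationals and keep a positive margin $\nu$. We do this so that a known rational solution has value at most $\varphi+2\delta^2$, and so that the squared norm and the score of feature 1 are within $2\delta^2$ of $\lambda$ and $\sigma$.

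\emph{Step 3: placing the optimum of the relaxation.} Let $\hat v_j=s_j$ if $|s_j|>1$ and $\hat v_j=0$ otherwise, and put $q=u-B\hat v$. The norm of $q$ does not depend on the cover instance. Add features $\pi_1,\dots,\pi_r$ of score one, and let $\Pi=\sum_i\pi_i$. Replace $Bw-u$ by $Bw+\Pi q-u$, and add the rows $\delta(\Pi-1)$ and $K(\pi_i-\pi_{i+1})$ for $i<r$. At $w=\hat v$ and $\pi_i=1/r$, all rows and all terms $\chi$ vanish. So the relaxation has value zero.

Integer solutions that select no $\pi_i$ have their previous value plus $\delta^2$. In particular, the optimum is below $\varphi+1$. Consider a solution of value at most $g=\varphi+2$ that selects some $\pi_i$. It has $\Pi\le1+\sqrt g/\delta$. Fix $r>g+2+2\sqrt g/\delta$. Selecting all the $\pi_i$ would cost $\sum_i(\pi_i-1)^2\ge r-2\Pi>g$. So some $\pi_i$ is zero, and the last rows force $|\pi_i|\le\sqrt{rg}/K$ for all $i$.

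As $K\to\infty$, deselecting all the $\pi_i$ therefore saves at least $1-o(1)$ in the terms $b_j$. It adds at most $o(1)$ to the squared rows, uniformly in the cover instance. For a large constant $K$ this is an improvement, so the margin $\nu$ is preserved.

\emph{Step 4: passing to the logistic loss.} Let $B,u,s,p$ now describe the final instance, and let $d$ now be its number of rows. For rational $\tau>0$, take $m=2d$ observations, all with label $1$, and set
\[
A_{i,\pm}=\tau p'\pm B_i,\qquad\gamma=8d,\qquad\mu=d\tau^2/2 .
\]
Then $\lambda_1=\|B^1\|^2+d\tau^2p_1^2$. Substitute $x=2d\tau\omega$, so that $\|x\|^2/\gamma=\mu\|\omega\|^2$. Since $f(\zeta)=\log2-\zeta/2+\zeta^2/8+O(\zeta^4)$,
\[
\big(\mathcal L(x)-\log2\big)/\mu=\|B\omega\|^2-2p'\omega+O(\tau^2),
\]
and the gradients in $\omega$ also agree up to $O(\tau^2)$. On a ball of polynomial radius, the implied constants are polynomial in the size of the cover instance.

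Both the left side and the quadratic are convex, vanish at $0$, and have gradient $-2p$ there. Hence all minimizers of the two problems and of their relaxations satisfy $\|\omega\|\le2\|p\|$. By \eqref{e:quad}, on this ball the logistic objective divided by $\mu$ equals $E$ up to a constant and an error $O(\tau^2)$. The same holds for the relaxations.

It follows that, for small $\tau$, all optimal solutions of (REG) have the correct $z_1$, and the known solution gives $G/\mu\le\varphi+3\delta^2+O(\tau^2)$. An optimum $\omega$ of the logistic relaxation has $\|B\omega-u\|^2=O(\tau^2)$. Its scores divided by $\sqrt\mu$ are therefore $p-B'B\omega+O(\tau^2)=s+O(\tau)$. Taking $4\delta^2\le\epsilon$ and $\tau$ inverse polynomial completes the reduction.
\end{proof}

\subsection{Results on Gaussian Data}

Theorem \ref{t:hard} leaves room for better rules on typical data. Fix $\gamma$, and let $m\to\infty$ with $n\le m^{O(1)}$. Let $\mathcal I$ be a set of informative features. Their columns $A^{\mathcal I}$ and the labels $y$ are arbitrary, except that $A^{\mathcal I}$ has entries $O(\sqrt{\log m})$ and operator norm at most $2\sqrt m$. The other features, called \emph{null}, have independent $\mathcal N(0,I_m)$ columns. For $|\mathcal I|\le\sqrt m$, the independent Gaussian design of \citet{da} has this form with probability tending to one, conditionally on $(A^{\mathcal I},y)$.

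Let $v^0$ solve the relaxation of \eqref{e:reg} restricted to $\mathcal I$, and put $s^0=s(v^0)$. We parametrize $\mu$ by the expected number $N$ of null features with $|s_j^0|>\sqrt\mu$. The notation $\tO$ hides powers of $\Lambda=\log m$.

\begin{thm}\label{t:gauss}
Suppose that $N=m^{\theta+o(1)}$ with $0<\theta<1/2$, and that $|\mathcal I|\le N\le(n-|\mathcal I|)/2$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Apply Proposition \ref{p:second} at an optimum of the relaxation, with the upper bound of Corollary \ref{c:round} and $t=\Lambda^3$. It fixes all but $\tO(N^2/\sqrt m)=o(N)$ of the null indicators. If $\theta<1/4$, it fixes all of them.
\item[(b)] The integrality gap $\eta_R-\eta_{CR}$ is $\Omega(\mu N/\Lambda^3)$. After any set of at most $N/\Lambda^5$ null indicators is fixed to any binary values, the value of the relaxation is still below $\eta_R$.
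\end{enumerate}
\end{thm}

By (b), perspective bounds remove no feature and fix no null indicator, even with exact probing and $\bar\eta=\eta_R$. They also yield no screening cut, in the sense of \citet{tw}, on $N/\Lambda^5$ or fewer null indicators.

\begin{proof}
Put $\varepsilon=N/\sqrt m$, which tends to zero polynomially in $m$. The estimates below hold together with probability tending to one, uniformly over the indices.

\emph{Step 1: Gaussian estimates.} Comparing $v^0$ with $0$ gives $\|v^0\|^2\le\log2$. So at least half of the margins $u_i=\sqrt\gamma y_iA_iv^0$ have $u_i^2\le8\gamma\log2$. It follows that
\[
c_0:=\frac\gamma{2m}\sum_if''(u_i)=\Theta(1),
\]
and that the null scores $s_j^0$ are independent $\mathcal N(0,\sigma_0^2)$ with $\sigma_0^2=\Theta(1/m)$. The assumptions on $N$ give $2/3\le\tau=O(\sqrt\Lambda)$ for $\tau=\sqrt\mu/\sigma_0$. Thus $\Omega(1/m)\le\mu\le O(\Lambda/m)$.

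The standard normal density $\phi$ satisfies $(n-|\mathcal I|)\phi(\tau)=\Theta(\tau N)$, and it varies by a bounded factor between $\tau(1-1/\Lambda)$ and $\tau(1+2/\Lambda)$. By binomial concentration, the sets
\[
J=\Big\{j\text{ null}:\frac{|s_j^0|}{\sqrt\mu}>1-\frac1\Lambda\Big\},\qquad
T=\Big\{j\text{ null}:1+\frac1\Lambda\le\frac{|s_j^0|}{\sqrt\mu}\le1+\frac2\Lambda\Big\}
\]
have sizes $|J|=O(N)$ and $|T|=\Omega(N/\Lambda)$.

Gaussian and Bernstein tail bounds give $\lambda_l=O(1)$ and $\kappa_l=O(\sqrt\Lambda)$ for all $l$. For null $j$ and $l\ne j$, they also give
\begin{equation}\label{e:tails}
|s_j^0|,\quad|a_j'a_l|,\quad|C_{jl}(v^0)|,\quad|C_{jj}(v^0)-c_0|\ =\ O(\sqrt{\Lambda/m}).
\end{equation}
By Gershgorin's theorem, the Gram matrix of any $O(N)$ null vectors $a_j$ has norm $O(1)$.

\emph{Step 2: the optimum $v$ of the relaxation.} Let $\hat v$ be the minimum-norm solution of the relaxation restricted to a set $H$ of features, or $v^0$ if $H=\mathcal I$. Put $\hat s=s(\hat v)$. Apply \eqref{e:idrel} with reference point $\hat v$ to both $v$ and $\hat v$. Since $v$ has the smaller objective,
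\begin{equation}\label{e:restrict}
D(v,\hat v)+\sum_j\chi(v_j;\hat s_j)\le\sum_{j\notin H}(\hat s_j^2-\mu)_+ .
\end{equation}

First let $H$ omit a single null feature $j$. Then $\hat v$ is independent of $A^j$. Given the other columns, $\hat s_j$ and $C_{jl}(\hat v)$ for $l\neq j$ are centered Gaussians of variance $O(1/m)$, so they are $O(\sqrt{\Lambda/m})$. Now \eqref{e:restrict} gives $D(v,\hat v)=O(\Lambda/m)$. By \eqref{e:smooth} and \eqref{e:hess},
\begin{equation}\label{e:offdiag}
|C_{jl}|=O(\Lambda/\sqrt m)=O(\Lambda\sqrt\mu)\qquad(j\text{ null},\ l\ne j).
\end{equation}

Next let $H=\mathcal I$. The right side of \eqref{e:restrict} is then $\tO(N\mu)$. For null $j\notin J$, we have $\chi(v_j;s_j^0)\ge2\sqrt\mu\,|v_j|/\Lambda$. For the $O(N)$ indices in $\mathcal I\cup J$, we have $\chi(v_j;s_j^0)\ge(v_j-s_j^0)^2-\mu$, and $|v_j^0-s_j^0|=\tO(\sqrt\mu)$ by \eqref{e:kkt} and \eqref{e:tails}. Summing over the first group and applying Cauchy--Schwarz to the second gives
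\[
\|v-v^0\|_1=\tO(N\sqrt\mu),\qquad D(v,v^0)=\tO(N\mu).
\]
Insert these bounds and \eqref{e:tails} into \eqref{e:lin}, expanded around $v^0$. This yields
\begin{equation}\label{e:star}
s_j+c_0v_j=s_j^0+\tO(\varepsilon\sqrt\mu)\qquad(j\text{ null}).
\end{equation}

Since $v_j=z_j^*s_j$, it follows that $|v_j|\le|s_j|=O(\sqrt{\Lambda\mu})$ for all null $j$. For null $j\notin J$, it follows that $|s_j|\le\sqrt\mu\,(1-1/(2\Lambda))$, and hence $z_j^*=v_j=0$. Thus only $O(N)$ indicators are fractional, and $G=O(N\mu)$ by Corollary \ref{c:round}.

\emph{Step 3: proof of (a).} Fix a null $j$ and consider the terms of $R_j$. For null $l\notin J$, the first entry of the maximum is zero. By \eqref{e:offdiag}, the second is at most $O(\Lambda\mu)-t\mu/(2\Lambda)<0$. These terms therefore vanish.

For $l\in\mathcal I\cup J$, \eqref{e:kkt} gives $|s_l-v_l|\le\sqrt\mu$ and $|v_l|\le\sqrt\mu+\sqrt{(s_l^2-\mu)_+}$. So both entries are at most $|C_{jl}|\sqrt\mu+C_{jl}^2/(4t)=\tO(\mu)$. Hence
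\[
R_j=\tO(N\mu)=\tO(\varepsilon\sqrt\mu).
\]

By \eqref{e:hess} and \eqref{e:tails}, both $C_{jj}$ and $c_j$ equal $c_0+\tO(\sqrt{N/m})=c_0+\tO(\varepsilon)$. Therefore both thresholds in Proposition \ref{p:second} equal $\sqrt{\mu(1+c_0)}+\tO(\varepsilon\sqrt\mu)$. Also, $p_j=s_j^0+\tO(\varepsilon\sqrt\mu)$ by \eqref{e:star}.

A null feature can thus remain undecided only if $|s_j^0|$ lies in a deterministic interval of length $\tO(\varepsilon\sqrt\mu)$ around $\sqrt{\mu(1+c_0)}$. This interval lies above $\sqrt\mu$. The expected number of null scores in it is therefore $\tO(\varepsilon\tau)\,(n-|\mathcal I|)\phi(\tau)=\tO(N^2/\sqrt m)$. Markov's inequality proves (a), since this expectation tends to zero when $\theta<1/4$.

\emph{Step 4: proof of (b).} Let $(w,z)$ be optimal and $j\in T$. If $|s_j|>\sqrt\mu$, then $v_j=s_j$, which contradicts \eqref{e:star} because $c_0=\Theta(1)$. So $|s_j|\le\sqrt\mu$. By Step 3, the rule fixes $z_j=0$, and \eqref{e:interval} gives
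\[
|s_j(w)|\ge|p_j|-R_j\ge\sqrt\mu\,\big(1+1/(2\Lambda)\big).
\]
Thus $|a_j'\Delta|\ge\sqrt\mu/(2\Lambda)$ for all $j\in T$. By \eqref{e:idreg}, \eqref{e:smooth} and the bound on the Gram matrix,
\[
\eta_R-\eta_{CR}\ge\|\Delta\|^2=\Omega\Big(\sum_{j\in T}(a_j'\Delta)^2\Big)=\Omega(\mu N/\Lambda^3).
\]

Finally, fix $q\le N/\Lambda^5$ null indicators, and let $Z$ index those fixed to zero. Setting $v_j=0$ for $j\in Z$ raises the relaxed objective, by \eqref{e:idrel} and \eqref{e:smooth}, by at most
\[
\Big\|\sum_{j\in Z}v_ja_j\Big\|^2+\sum_{j\in Z}s_j^2=O(q\Lambda\mu).
\]
Raising the other fixed indicators to one costs at most $q\mu$. The total is $O(\mu N/\Lambda^4)$, which is less than the gap for large $m$.
\end{proof}

\section{Conclusion}\label{s:conc}

Local optimality of the integer solution strengthens both screening rules of \citet{da} at no additional cost, and it allows features to be removed when the integrality gap exceeds $\mu$. For (REG), the resulting threshold is the best that a polynomial-time rule can guarantee in terms of the score, the column norm and the gap, unless $\mathrm P=\mathrm{NP}$. On Gaussian designs, the second-order rule tolerates gaps larger than $\mu$ by nearly a factor of $\sqrt m$. The optimality theorem and the second-order rule are proved for (REG) only, and we have not measured running times. Their analogues for (CARD) and a computational study are natural next steps.

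\end{document}
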